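# On the Exact Worst-Case Throughput of Greedy Scheduling under Random ON/OFF Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reddy, Sanghavi and Shakkottai showed that the Fading Local Pooling Factor (F-LPF) bounds the efficiency ratio of Greedy Maximal Scheduling (GMS) from below under i.i.d. fading, and from above under adversarial fading. This leaves open the ratio for a given random channel. We determine it for ON/OFF channels, in the worst case over bounded traffic that does not anticipate the channel, when ties are broken without looking at the current channel state.

Under i.i.d. fading the ratio equals a *Priority Local Pooling Factor (P-LPF)*, and the upper bound holds even for deterministic traffic. The P-LPF is never smaller than the F-LPF, and it can be arbitrarily close to one while the F-LPF is arbitrarily close to zero. For independently fading ON/OFF links, we deduce a guarantee conjectured by Sridharan and Koksal. Taking the worst case over tie-breaking rules as well, we also determine the ratio for every stationary ergodic ON/OFF channel.

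**Keywords:** Greedy Maximal Scheduling, Local Pooling, Efficiency Ratio, Channel Fading.

## I. Introduction

This paper determines how much throughput Greedy Maximal Scheduling can guarantee over a random ON/OFF channel. In each slot, GMS goes through the available links from the longest queue to the shortest, and activates each link that does not conflict with an earlier choice. Its efficiency ratio is the fraction of the optimal throughput region that it is sure to stabilize.

The main theorem of Reddy, Sanghavi and Shakkottai [1] relates this ratio to the F-LPF. Its two halves concern different channels. The lower bound is for i.i.d. fading, while the upper bound uses a fading pattern synchronized with the arrivals. So the theorem does not say whether the F-LPF is the right answer for i.i.d. fading.

We show that it can be far too small. The F-LPF allows a separate bad schedule in each channel state. But the queues are ordered before the next state is drawn, so one order must serve for all states. Imposing this constraint gives the exact answer.

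Throughout, channels are ON/OFF, traffic is bounded and does not anticipate the channel, and ties are broken without reference to the current channel state. Our contributions are the following.

1. For every interference graph and every i.i.d. fading law, the worst-case efficiency ratio equals the P-LPF. We also find the exact worst-case growth rate of the longest queue under any upper limit on the arrival rates. The lower bound covers i.i.d. arrivals. The upper bound uses arrivals that are not i.i.d., but they can be fixed in advance.

2. For independently fading links, GMS stabilizes the interior of the region conjectured by Sridharan and Koksal [8].

3. On $K$ links, the P-LPF can exceed the F-LPF by a factor of order $K$, which is the largest possible order. The gap is unbounded even for independently fading links.

4. For every stationary ergodic channel, we find the efficiency ratio in the worst case over both traffic and tie-breaking. The F-LPF is the value for a perfectly predictable channel.

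### A. Related Work

MaxWeight scheduling [2] is the usual throughput-optimal benchmark. Without fading, Dimakis and Walrand [3] introduced local pooling and analyzed GMS through the longest queue. Joo, Lin and Shroff [4] identified the worst-case efficiency ratio with the Local Pooling Factor (LPF), using traffic that keeps a set of queues level while they grow. Li, Boyaci and Xia gave a dual form of the LPF [5] and non-convex stability regions [6]. Our region extends their region $\Omega$. Li and Negi [7] studied greedy scheduling through priority orders, also without fading. We use ideas from all of these papers.

With fading, the closest result is [1]. Sridharan and Koksal [8] analyzed a modified scheduler with a virtual queue for each channel state, and conjectured that GMS meets the same guarantee. Joo, Lin, Ryu and Shroff [9] designed a different, distributed greedy scheduler.

The idea of describing a priority order by its expected service vector appears in the work of Du and de Veciana [10] on largest-deficit-first policies. They bound the efficiency from below by a pooling ratio of such vectors. Their benchmark is the best mixture of priority orders, and they assume that a user never suffers when the set of users ahead of it shrinks. GMS violates this assumption (see Example A). We need no monotonicity, compare with the optimal channel-aware scheduler, and prove matching upper bounds.

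## II. System Model and Background

The links $\mathcal K=\{1,\dots,K\}$ are the vertices of an interference graph $G$. Time is slotted, and $J[t]\subseteq\mathcal K$ is the set of links that are ON in slot $t$. Its law is $\pi$, and every link is ON with positive probability. A scheduled ON link with a nonempty queue sends one packet. With departures $D[t]$ and end-of-slot arrivals $A[t]$, the queues evolve as
$$Q[0]=0,\qquad Q[t+1]=Q[t]-D[t]+A[t].$$

We write $V[t]=\max_l Q_l[t]$. Vector inequalities are coordinatewise, $\|\cdot\|$ is the maximum norm, and $L$ always denotes a nonempty set of links. If $x$ is indexed by $L$, then $x\cdot y=\sum_{l\in L}x_ly_l$.

A *tie-breaking rule* produces a list of all links for each slot $t$. It may use the history before that slot, including $Q[t]$, and its own randomness. It may not use $J[t]$. Fixed, round-robin and uniformly random lists are examples. Section V shows that this restriction is necessary.

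**Assumptions.**

*H1 (Long-term averages).* Arrivals are nonnegative integers bounded by a constant. The average $T^{-1}\sum_{t<T}A[t]$ converges almost surely to a deterministic vector $\lambda'$, called the rate.

*H2 (I.i.d. fading, no anticipation).* There is a filtration $(\mathcal F_t)$ such that $\mathcal F_t$ contains the channel states and arrivals before slot $t$, and the lists up to and including slot $t$. The state $J[t]$ has law $\pi$ and is independent of $\mathcal F_t$.

*H3 (Regularity).* There is a function $\varepsilon(W)\to0$ such that, for all $t$ and $W$,
$$\mathbb E\Big[\max_{s\le W}\Big\|\sum_{u=t}^{t+s-1}(A[u]-\lambda')\Big\|\ \Big|\ \mathcal F_t\Big]\le\varepsilon(W)\,W.$$

Traffic is *admissible* if H1 and H2 hold, and *regular* if H3 also holds. Bounded i.i.d. arrivals independent of the channel are regular, by Doob's inequality. H3 also holds for functions of an irreducible finite chain that is Markov with respect to the filtration. Indeed, the Poisson equation writes their centered sums as a martingale with bounded increments plus a bounded term.

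### A. Preliminaries

*Definition 1.* Let $\Phi(L)$ be the set of vectors $\sum_J\pi(J)\eta_J\in\mathbb R^L$, where each $\eta_J$ is a convex combination of indicators of maximal independent subsets of $J\cap L$. The throughput region is
$$\Lambda_f=\{\lambda\ge0:\lambda\le\mu\text{ for some }\mu\in\Phi(\mathcal K)\}.$$

Subsets of independent sets are independent, and independent sets extend to maximal ones. Hence a nonnegative vector on $L$ is the restriction of a vector in $\Lambda_f$ exactly when it is dominated by a vector in $\Phi(L)$.

*Definition 2* ([1]). The F-LPF is
$$\sigma_G^*(\pi)=\min_L\ \min\{\sigma\ge0:\sigma\mu\ge\nu\text{ for some }\mu,\nu\in\Phi(L)\}.$$
When all links are always ON, we write $\Lambda$ for the throughput region and $\sigma_G^*$ for this factor, which is then the LPF of [4].

*Definition 3.* The network is *rate stable* if $V[t]/t\to0$ almost surely. The efficiency ratio $\gamma^*$ is the supremum of all $\gamma$ such that GMS is rate stable under every admissible traffic with rate in $\gamma\Lambda_f$.

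Theorem 1 also treats stability in the sense of bounded mean queue lengths, as used in [1].

### B. GMS Algorithm

Given an order $\rho$ and a state $J$, scan the links of $J\cap L$ in the order $\rho$. Keep each link that does not interfere with one already kept. Let $S_L(\rho,J)$ be the indicator of the resulting set. This set is a maximal independent subset of $J\cap L$. Every such subset arises in this way, by listing its members first.

In slot $t$, GMS sorts the links by decreasing queue length and breaks ties by the list. Call this order $\rho_t$. It then scans the nonempty ON links in this order. The departures are the same as with the weights in [1], since links of weight zero come last and send nothing.

We say that $L$ *leads* at time $t$ if its *gap*
$$\min_{l\in L}Q_l[t]-\max\big(\{0\}\cup\{Q_j[t]:j\notin L\}\big)$$
is positive. The links of a leading set are nonempty and are scanned first, so
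$$D[t]\big|_L=S_L(\rho_t,J[t])\qquad\text{whenever }L\text{ leads at }t.\tag{1}$$

## III. Main Results

For an order $\rho$ of $L$, define
$$g_L(\rho)=\sum_J\pi(J)S_L(\rho,J),\qquad \Psi(L)=\operatorname{conv}\{g_L(\rho):\rho\text{ an order of }L\}.$$
Then $\Psi(L)\subseteq\Phi(L)$. The *Priority Local Pooling Factor* is $\tau_G(\pi)=\min_L\tau_L$, where
$$\tau_L=\min\{\sigma\ge0:\sigma\mu\ge\nu\text{ for some }\mu\in\Phi(L),\ \nu\in\Psi(L)\}.\tag{2}$$
The *margin* of a vector $\lambda\ge0$ is
$$\delta(\lambda)=\min_L\ \min_{\nu\in\Psi(L)}\ \max_{l\in L}\,(\nu_l-\lambda_l).\tag{3}$$
A negative margin means that some mixture of orders underserves every link of some set.

**Dual Characterization and Implications.** Lemma 1 below gives
$$\tau_L=\max_{x\ge0,\ x\ne0}\ \frac{\min_{\nu\in\Psi(L)}x\cdot\nu}{\max_{\mu\in\Phi(L)}x\cdot\mu}.\tag{4}$$
The numerator equals $\min_\rho\mathbb E[x\cdot S_L(\rho,J)]$. The F-LPF obeys the same formula with numerator $\mathbb E[\min_\rho x\cdot S_L(\rho,J)]$. The two factors thus differ by an exchange of minimum and expectation, and
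$$\sigma_G^*(\pi)\le\tau_G(\pi)\le1.$$

### A. Characterization in terms of P-LPF

**Theorem 1.** *Fix an interference graph, an i.i.d. ON/OFF fading law $\pi$, and any tie-breaking rule as in Section II. Let $\lambda\ge0$.*

*a) (Upper Bound) If $\delta(\lambda)<0$, then both of the following hold.*

- *(i) Some regular traffic with rate at most $\lambda$ gives $V[t]/t\to-\delta(\lambda)$ almost surely.*
- *(ii) GMS fails to be rate stable under some deterministic arrival sequence with rate at most $\lambda$ and at most $2K$ packets per link per slot.*

*b) (Achievability) Under every admissible traffic with rate at most $\lambda$,*
$$\limsup_{t\to\infty}V[t]/t\le\max\{-\delta(\lambda),0\}\quad\text{almost surely}.$$
*If $\delta(\lambda)>0$ and the traffic is regular, then $\sup_t\mathbb E\,e^{\theta V[t]}<\infty$ for some $\theta>0$.*

*c) (Efficiency Ratio) We have $\gamma^*=\tau_G(\pi)$. The value is the same if only deterministic traffic is allowed. It is also the same if only regular traffic is allowed and stability means bounded mean queue lengths.*

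*Implications:* Both bounds now concern the same channel. The set $\{\lambda:\delta(\lambda)\ge0\}$ consists exactly of the vectors $\lambda$ for which GMS is rate stable under all admissible traffic of rate at most $\lambda$. By part a)(ii), observing the channel's past gives an adversary no extra power to shrink this set.

*Proof Discussion:* Since $\rho_t$ is determined before $J[t]$ is drawn, the conditional mean service of a leading set lies in $\Psi(L)$. A deterministic lemma turns this into a bound on the longest queue. For a)(i), the traffic replaces each departing packet and occasionally rearranges the queues. Deterministic traffic cannot see the departures. For a)(ii) we therefore separate the queues by amounts that exceed all errors accumulated so far.

**Theorem 2 (Independent Links).** *In the setting of Theorem 1, suppose that each link $l$ is ON with probability $p_l$, independently of the other links. Then $\delta(\lambda)>0$ for all $\lambda\in\gamma\operatorname{diag}(p)\Lambda$ and $0\le\gamma<\sigma_G^*$. In particular,*
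$$\tau_G(\pi)\ge\sigma_G^*\min_l p_l.$$

*Implications:* The set $\operatorname{diag}(p)\Lambda$ is the throughput region of the static network in which each link has its mean rate. Sridharan and Koksal [8] conjectured that GMS stabilizes the interior of $\sigma_G^*$ times this region. Theorems 1 and 2 prove this for independent ON/OFF links, under our tie-breaking convention.

*Proof Discussion:* Complete the greedy schedule to a maximal independent set by adding OFF links. Each added link would have been kept had it been ON.

For $m,n\ge2$, let $G_{m,n}$ consist of $m$ groups of $n$ links, where two links interfere exactly when they lie in different groups. Define a fading law $\pi^\circ$ as follows. Choose one link uniformly, turn OFF the other links in its group, and leave all remaining links ON.

**Theorem 3 (Size of the Improvement).**

*a) On $G=G_{m,n}$,*
$$\sigma_G^*(\pi^\circ)=\frac1n,\qquad \tau_G(\pi^\circ)=1-\frac{n-1}{mn}.$$

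*b) If the links of $G=G_{m,n}$ are independently ON with probability $p\in(0,1)$, then $\tau_G(\pi)\ge p$. In contrast, $\sigma_G^*(\pi)\to1/n$ as $m\to\infty$ with $n$ and $p$ fixed.*

*c) In every network, $\tau_G(\pi)/\sigma_G^*(\pi)\le K$. Part a) with $m=2$ gives the ratio $(K+2)/4$.*

*Implications:* The guarantee of [1] can be arbitrarily small on networks where GMS is nearly optimal. This happens even when each link independently fails in only one percent of the slots.

*Proof Discussion:* An order chosen after seeing the state can favor a group with a single ON link. An order chosen beforehand rarely does so.

### B. Examples

**Example A: The three-link network of [1].** Take the path $a-b-c$, with states $\{a,b\}$, $\{b,c\}$ and $\{a,b,c\}$ equally likely. It is shown in [1] that the F-LPF is at most $4/5$. We show that under i.i.d. fading $\gamma^*=6/7$.

The vectors $g_{\mathcal K}(\rho)$ and their weights under $x=(3,4,3)$ are as follows.

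| Order | Service vector | Weight |
|---|---|---|
| $b$ first | $(0,1,0)$ | $4$ |
| $a,b,c$ | $(2/3,1/3,1/3)$ | $13/3$ |
| $c,b,a$ | $(1/3,1/3,2/3)$ | $13/3$ |
| $b$ last | $(2/3,0,2/3)$ | $4$ |

The largest weight in $\Phi(\mathcal K)$ is $14/3$, attained by $\mu=(1/3,2/3,1/3)$. So (4) gives $\tau_{\mathcal K}\ge6/7$. Equality follows from
$$\tfrac47(0,1,0)+\tfrac37(2/3,0,2/3)=\tfrac67\mu.$$
Every proper subset $L$ is a clique or an independent set, so $x=\mathbf 1$ gives $\tau_L=1$.

Note that $c$ receives more service behind $a,b$ than behind $b$ alone. The monotonicity assumed in [10] therefore fails here.

**Example B: Theorem 2 needs independence.** Take a star whose center is always ON and whose six leaves form two triples. Its non-fading LPF is $1$, as for every tree [3]. With probability $1/2$, the ON leaves are one uniformly chosen triple. Otherwise they are one uniformly chosen leaf from each triple. Each leaf is then ON with probability $5/12$.

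Average the two orders that place one triple before the center and the other after it. The resulting $\nu$ gives the center $1/4$ and each leaf $1/8+1/6=\frac7{10}\cdot\frac5{12}$. Since $1/4+7/10=0.95$, the vector $1.01\,\nu$ lies in $0.96\operatorname{diag}(p)\Lambda$. Its margin is negative.

## IV. Proofs of Results

We begin with two lemmas. The first adapts the duality arguments of [5] and [1].

**Lemma 1.** *For each $L$, let $\Psi(L)$ be any nonempty compact convex subset of $\Phi(L)$. Define $\tau_L$ and $\delta$ by (2) and (3), and put $\tau=\min_L\tau_L$.*

*(i) If $0\le\gamma<\tau$, then $\delta>0$ on $\gamma\Lambda_f$. If $\gamma>\tau$, then $\delta<0$ somewhere on $\gamma\Lambda_f$.*

*(ii) For each $\lambda$ and $L$, there is a probability vector $x_L$ on $L$ with $x_L\cdot(\nu-\lambda)\ge\delta(\lambda)$ for all $\nu\in\Psi(L)$.*

*(iii) Formula (4) holds.*

*Proof.* The set $\Phi(L)$ contains a strictly positive vector $\mu^0$. To obtain one, choose for each $l\in L$ an order that starts with $l$, and average the service vectors.

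(i) Suppose that $\lambda\in\gamma\Lambda_f$ and $\delta(\lambda)\le0$. Then $\nu\le\lambda|_L\le\gamma\mu$ for some $L$, $\nu\in\Psi(L)$ and $\mu\in\Phi(L)$. Hence $\gamma\ge\tau$.

Now let $\gamma>\tau$, and choose $L,\mu,\nu$ with $\tau\mu\ge\nu$. For small $\epsilon>0$, the vector $\gamma((1-\epsilon)\mu+\epsilon\mu^0)$ exceeds $\nu$ in every coordinate. Its extension by zero lies in $\gamma\Lambda_f$ and has negative margin.

(ii) Write the maximum over $l$ in (3) as a maximum over probability vectors, and apply the minimax theorem.

(iii) The denominator in (4) is positive because of $\mu^0$. If $\sigma\mu\ge\nu$, then every ratio in (4) is at most $\sigma$. Conversely, let $0\le\sigma<\tau_L$. The compact convex set $\sigma\Phi(L)-\Psi(L)$ misses the nonnegative orthant. Separation gives a probability vector $x$ with $x\cdot(\sigma\mu-\nu)<0$ for all $\mu$ and $\nu$, so its ratio exceeds $\sigma$. The maximum is attained by continuity. ∎

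The second lemma is a quantitative form of the longest-queue argument of [3]. Its proof is in the Appendix.

**Lemma 2.** *For $B\ge1$ and $\eta>0$ there is a constant $C=C(K,B,\eta)$ with the following property. Let $Q[t]\ge0$, $t_0\le t\le t_1$, satisfy $\|Q[t+1]-Q[t]\|\le B$. Let $a\ge-1$ and $\Delta\ge1$, and let $x_L$ be a probability vector on each $L$. Suppose that*
$$x_L\cdot(Q[s']-Q[s])\le a(s'-s)+\Delta\tag{5}$$
*whenever $L$ leads at all times in $[s,s']\subseteq[t_0,t_1]$. Then, with $W=t_1-t_0$,*
$$V[t_1]\le\max\{V[t_0]+(a+\eta)W,\ 0\}+C\Delta.$$

### Proof of Theorem 1 a)

Put $d=-\delta(\lambda)>0$. By (3), there are a set $L$ and a convex combination
$$\nu=\sum_{i=1}^Rw_i\,g_L(\rho^i),\qquad w_i>0,$$
of distinct orders such that $\nu+d\mathbf 1\le\lambda|_L$. Let $n=|L|$. For an order $\rho$ of $L$, let $r(\rho)$ be its rank vector, with entry $n$ for the first link and $1$ for the last. Links outside $L$ receive no packets.

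**Part (i).** Fix an integer $H\ge\max\{n,d\}$. Let $\xi_t$ be independent Bernoulli variables of mean $d/H$. Draw an order $\omega_1$ from the distribution $w$. If $\xi_t=0$, put $\omega_{t+1}=\omega_t$. Otherwise draw $\omega_{t+1}$ afresh from $w$. All these choices are independent of the channel.

On $L$, set $A[0]=r(\omega_1)$ and, for $t\ge1$,
$$A[t]=S_L(\omega_t,J[t])+\xi_t\big(H\mathbf 1+r(\omega_{t+1})-r(\omega_t)\big).$$
These arrivals are bounded nonnegative integers. We claim that for $t\ge1$,
$$Q[t]\big|_L=r(\omega_t)+H\Big(\sum_{u=1}^{t-1}\xi_u\Big)\mathbf 1.$$
This holds at $t=1$. If it holds at $t$, then $L$ leads and its queues are strictly ordered by $\omega_t$. By (1), the departures are $S_L(\omega_t,J[t])$, and the claim follows at $t+1$.

Hence $Q_l[t]/t\to d$ almost surely for all $l\in L$. The chain $(\omega_t)$ has stationary law $w$ and is independent of the channel, so the arrival rate is $\nu+d\mathbf 1$. For $t\ge1$, the arrivals are a function of the irreducible finite Markov chain $(\omega_t,J[t],\xi_t,\omega_{t+1})$. They do not anticipate the channel, so the traffic is regular.

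**Part (ii).** Replace $d$ by $\min\{d,1\}$. Let $\lambda'$ equal $\nu+d\mathbf 1$ on $L$ and zero elsewhere. To *feed at rate $y$* from time $t$ means to give link $l$ exactly $\lfloor y_l(s+1)\rfloor-\lfloor y_ls\rfloor$ packets in slot $t+s$. The cumulative rounding error is below one.

Let $\mathcal G(b,T)$ be the event that, for every $i$ and every interval $I\subseteq[T,2T)$,
$$\Big\|\sum_{t\in I}\big(S_L(\rho^i,J[t])-g_L(\rho^i)\big)\Big\|\le bT/4.$$
For fixed $b>0$, the strong law gives $\mathbb P(\mathcal G(b,T))\to1$ as $T\to\infty$.

**Lemma 3.** *For each integer $k\ge1$ there is $b_k>0$ such that, for all large $T$, some deterministic arrival pattern on $L$ during $[T,2T)$ has the following properties.*

1. *It brings at most $2n$ packets per link per slot.*
2. *For $T\le t\le2T$, we have $\big\|\sum_{u=T}^{t-1}(A[u]-\lambda')\big\|\le3T/k$.*
3. *If the queues outside $L$ are empty, $V[T]\le b_kT$, and $\mathcal G(b_k,T)$ occurs, then $V[2T]\ge dT/2$.*

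*Proof.* Divide the window into $k$ equal rounds. Divide each round into $R$ phases, the $i$th having length $w_iT/k$ and being assigned the order $\rho^i$. Round all endpoints down to integers, and number the $N=kR$ phases consecutively. Define $b_k$ and $u_1,\dots,u_{N+1}$ by
$$(10n)^Nb_k=\min\{d/2,\ \min_iw_i/k\},\qquad u_j=(10n)^{j-1}b_kT.$$
Take $T$ large enough that $b_kT\ge12$.

Suppose that phase $j$ is assigned the order $\rho$. It starts with $s_j=\lceil3u_j\rceil\le4u_j$ *set-up* slots, in each of which link $l$ receives $2r_l(\rho)$ packets. For the rest of the phase, feed at the *nominal rate* $g_L(\rho)+d\mathbf 1$. The set-up fits in the phase for large $T$, because $4u_j\le0.4\min_iw_iT/k$. Nominal rates are at most $2$, so property 1 holds.

For property 2, note that nominal rates differ from $\lambda'$ by at most one. These differences sum to at most $R$ in norm over a complete round, and to at most $T/k+1$ over an incomplete one. Rounding the arrivals contributes at most $N$. The set-up slots contribute at most
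$$2n\sum_{j\le N}s_j\le8n\sum_{j\le N}u_j\le u_{N+1}\le T/k.$$
The total is at most $2T/k+2N+1$, which is at most $3T/k$ for large $T$.

For property 3, we show by induction that at the starting time $t$ of phase $j$,
$$|Q_l[t]-d(t-T)|\le u_j\qquad(l\in L).\tag{6}$$
Here $j=N+1$ refers to time $2T$. The case $j=1$ is the assumption on $V[T]$.

During the set-up of phase $j$, queue $l$ gains between $(2r_l(\rho)-1)s_j$ and $2r_l(\rho)s_j$ packets, whatever is scheduled. Afterwards every queue of $L$ holds at least $u_j$ packets. The queues are ordered by $\rho$, with consecutive differences at least $s_j-2u_j\ge u_j$. The left side of (6) has grown by at most $2ns_j\le8nu_j$.

As long as the queues stay positive and strictly ordered by $\rho$, the departures are $S_L(\rho,J[t])$. The change in each queue since the set-up then differs from $d$ times the elapsed time by at most $b_kT/4+1\le u_j/3$. So the queues and their consecutive differences are still at least $u_j/3$. By induction over slots, the order persists to the end of the phase.

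At that point the left side of (6) is at most $u_j+8nu_j+u_j/3\le u_{j+1}$. This proves (6), and hence $V[2T]\ge dT-u_{N+1}\ge dT/2$. ∎

Suppose now that GMS is rate stable under every deterministic sequence with rate $\lambda'$ and at most $2K$ packets per link per slot. We derive a contradiction.

Let $A^{(0)}$ feed at rate $\lambda'$ from time zero. We construct sequences $A^{(k)}$, each differing from $A^{(0)}$ in finitely many slots. Since $A^{(k-1)}$ has rate $\lambda'$, GMS is rate stable under it. We can therefore choose $T_k\ge2T_{k-1}$, with $T_0=1$, so large that Lemma 3 applies and, under $A^{(k-1)}$,
$$\mathbb P\big(V[T_k]\le b_kT_k\text{ and }\mathcal G(b_k,T_k)\big)\ge1-2^{-k}.$$
Obtain $A^{(k)}$ by replacing the arrivals on $[T_k,2T_k)$ with the pattern of Lemma 3.

The limiting sequence $A^{(\infty)}$ is deterministic and obeys the same bound per slot. For $T_k\le t<T_{k+1}$, its cumulative arrivals differ from $\lambda't$ by at most
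$$1+\sum_{i\le k}(3T_i/i+1)=o(T_k),$$
because $T_i\le2^{i-k}T_k$. So its rate is $\lambda'$.

It also agrees with $A^{(k)}$ before time $2T_k$. Under $A^{(\infty)}$ we therefore have $\mathbb P(V[2T_k]\ge dT_k/2)\ge1-2^{-k}$ for every $k$. This contradicts rate stability. ∎

### Proof of Theorem 1 b) and c)

Write $\delta=\delta(\lambda)$, and note that $\delta\le1$. Let $\lambda'\le\lambda$ be the rate, and let $B\ge1$ bound the arrivals. Choose the vectors $x_L$ from Lemma 1(ii). For every $L$ and $t$, whether or not $L$ leads, put
$$Z_L[t]=x_L\cdot\big(S_L(\rho_t,J[t])-g_L(\rho_t)\big).$$
The order $\rho_t$ is $\mathcal F_t$-measurable. By H2, the $Z_L[t]$ are therefore martingale differences, bounded by one in absolute value.

When $L$ leads at $t$, equation (1) and the choice of $x_L$ give
$$x_L\cdot(Q[t+1]-Q[t])\le-\delta+x_L\cdot(A[t]-\lambda')-Z_L[t].\tag{7}$$
Thus (5) holds on $[t,t+W]$ with $a=-\delta$ and $\Delta=\Delta_{t,W}$, where
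$$\Delta_{t,W}=1+2\max_{s\le W}\Big\|\sum_{u=t}^{t+s-1}(A[u]-\lambda')\Big\|+2\sum_L\max_{s\le W}\Big|\sum_{u=t}^{t+s-1}Z_L[u]\Big|.$$

By H1 and the strong law for bounded martingale differences, $\Delta_{0,W}/W\to0$ almost surely. Lemma 2 gives $\limsup V[W]/W\le\max\{-\delta+\eta,0\}$. Letting $\eta\downarrow0$ proves the first claim of b).

Now suppose that $\delta>0$ and the traffic is regular. Apply Lemma 2 with $\eta=\delta/2$. By H3 and Doob's inequality, we can fix $W$ so that $C\,\mathbb E[\Delta_{t,W}\mid\mathcal F_t]\le\delta W/4$ for all $t$. Then
$$\mathbb E\big[V[t+W]-V[t]\mid\mathcal F_t\big]\le-\delta W/4\qquad\text{on }\{V[t]\ge\delta W/2\}.$$

We finish with the exponential drift argument of Hajek [11]. Put $\theta=\delta/(8B^2W)$. We have $|V[t+W]-V[t]|\le BW$, and $e^y\le1+y+y^2$ for $|y|\le1$. Therefore
$$\mathbb E\,e^{\theta V[t+W]}\le(1-\theta\delta W/8)\,\mathbb E\,e^{\theta V[t]}+e^{\theta(\delta/2+B)W}.$$
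Iterating from each of $t=0,\dots,W-1$ completes the proof of b).

For c), use Lemma 1(i). If $\gamma<\tau_G(\pi)$, the margin is positive throughout $\gamma\Lambda_f$, and b) gives both kinds of stability. If $\gamma>\tau_G(\pi)$, some $\lambda\in\gamma\Lambda_f$ has negative margin. Both traffic patterns of a) then have rates in $\gamma\Lambda_f$. The first is regular and has unbounded mean queues by Fatou's lemma. The second is deterministic and is not rate stable. ∎

### Proof of Theorem 2

Fix $L$ and an order $\rho$. Let $U_l$ be the event that the scan keeps no link that precedes $l$ and interferes with it. This event depends only on the channels of earlier links. Link $l$ is kept exactly when $U_l$ occurs and $l$ is ON. By independence,
$$g_L(\rho)_l=p_l\,\mathbb P(U_l).$$

Extend the kept set, by any fixed rule, to a maximal independent subset $I$ of all of $L$. A link of $I$ interferes with no kept link, so $l\in I$ implies $U_l$. Thus $g_L(\rho)_l\ge p_l\,\mathbb P(l\in I)$. Taking mixtures, every $\nu\in\Psi(L)$ satisfies $\nu\ge\operatorname{diag}(p)\nu'$ for some convex combination $\nu'$ of maximal independent subsets of $L$.

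Suppose that $\lambda\in\gamma\operatorname{diag}(p)\Lambda$ and $\delta(\lambda)\le0$. Then for some $L$ there are two such convex combinations $\mu'$ and $\nu'$ with
$$\gamma\operatorname{diag}(p)\mu'\ge\lambda|_L\ge\operatorname{diag}(p)\nu'.$$
Hence $\gamma\mu'\ge\nu'$, and so $\gamma\ge\sigma_G^*$. This proves the first claim. The second follows from Lemma 1(i), since $(\min_lp_l)\Lambda_f\subseteq\operatorname{diag}(p)\Lambda$. ∎

### Proof of Theorem 3

By Lemma 1, formula (4) also computes the F-LPF when $\Psi(L)$ is replaced by $\Phi(L)$. In $G_{m,n}$, a maximal independent subset of a nonempty set has between $1$ and $n$ links. Taking $x=\mathbf 1$ gives $\sigma_G^*(\pi)\ge1/n$ for every $\pi$. In an arbitrary graph, the same argument gives $\sigma_G^*(\pi)\ge1/K$. This proves the inequality in c).

For a set $L$ in $G_{m,n}$, define the weights
$$x_l=1/|L\cap(\text{group of }l)|.\tag{8}$$
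Every independent subset of $L$ has weight at most one. Every maximal one has weight exactly one, so the non-fading LPF of $G_{m,n}$ is $1$.

**a)** Serving only the chosen link gives $\frac1{mn}\mathbf 1\in\Phi(\mathcal K)$. Serving a uniformly random fully ON group gives $\frac1m\mathbf 1\in\Phi(\mathcal K)$. Hence $\sigma_G^*(\pi^\circ)=1/n$.

Put $\kappa=1-\frac1m+\frac1{mn}$. If $L$ lies within one group, then $\Phi(L)$ is a single point and $\tau_L=1$. Otherwise every state contains a link of $L$, so every scan has weight at least $1/n$ under (8). With probability $1-1/m$, the group of the first link in the order is fully ON, and the scan has weight one. So (4) gives $\tau_L\ge\kappa$.

Conversely, list one whole group first. That group always has an ON link, so it is always served, and each of its links receives mean service $\kappa$. Averaging over the groups gives $\frac\kappa m\mathbf 1\in\Psi(\mathcal K)$. Thus $\tau_G(\pi^\circ)=\kappa$. For $m=2$, the ratio of the two factors is $n\kappa=(K+2)/4$, which completes c).

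**b)** Theorem 2 gives $\tau_G(\pi)\ge p$. For the F-LPF, consider the groups with at least one ON link. One rule serves such a group with the fewest ON links, and a second rule serves one with the most. Both break ties uniformly. By symmetry, their service vectors in $\Phi(\mathcal K)$ are multiples of $\mathbf 1$.

As $m\to\infty$, with probability tending to one, some group has exactly one ON link and some group has $n$. The coordinate sums of the two vectors therefore tend to $1$ and $n$. Hence $\sigma_G^*(\pi)\to1/n$. ∎

## V. Extensions to Channels with Memory

Let $(J[t])_{t\in\mathbb Z}$ be stationary and ergodic, with marginal law $\pi$. Let $\pi_t$ be the conditional law of $J[t]$ given all earlier states. We change H2 as follows: $\mathcal F_t$ also contains the entire past of the channel, and the conditional law of $J[t]$ given $\mathcal F_t$ is $\pi_t$. Traffic and tie-breaking may use this past.

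For a law $q$ on states, put $g_L(\rho;q)=\sum_Jq(J)S_L(\rho,J)$. Define
$$\Psi^\sharp(L)=\Big\{\mathbb E\sum_\rho w_\rho(\pi_0)\,g_L(\rho;\pi_0)\Big\},$$
where $w$ ranges over measurable maps from laws on states to distributions on orders of $L$. This set is compact and convex, being the image of a weak-* compact convex set under a weak-* continuous linear map. Define $\tau^\sharp$ and $\delta^\sharp$ as in Section III, with $\Psi^\sharp$ in place of $\Psi$.

**Theorem 4.** *Consider a stationary ergodic ON/OFF channel, and let $\lambda\ge0$.*

*a) We have $\sigma_G^*(\pi)\le\tau^\sharp\le\tau_G(\pi)$. The right inequality is an equality for i.i.d. channels. The left one is an equality when the past determines the next state.*

*b) If $\delta^\sharp(\lambda)<0$, then some tie-breaking rule and some admissible traffic of rate at most $\lambda$ give $V[t]/t\to-\delta^\sharp(\lambda)$ almost surely.*

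*c) Every tie-breaking rule and every admissible traffic of rate at most $\lambda$ give $\limsup V[t]/t\le\max\{-\delta^\sharp(\lambda),0\}$ almost surely.*

*Consequently, the efficiency ratio, in the worst case over traffic and tie-breaking rules, equals $\tau^\sharp$.*

*Proof.* a) Constant maps $w$ show that $\Psi(L)\subseteq\Psi^\sharp(L)$, with equality if $\pi_0=\pi$. Every vector of $\Psi^\sharp(L)$ is the mean indicator of a random maximal independent subset of $J[0]\cap L$. Hence $\Psi^\sharp(L)\subseteq\Phi(L)$. If $\pi_0$ is the point mass at $J[0]$, then $w$ can select any distribution on these subsets in each state, so $\Psi^\sharp(L)=\Phi(L)$.

b) Put $d=-\delta^\sharp(\lambda)$. Choose $L$ and $\nu\in\Psi^\sharp(L)$, given by a map $w$, with $\nu+d\mathbf 1\le\lambda|_L$. In slot $t$, draw the tie-breaking order on $L$ from $w(\pi_t)$. Send traffic only to $L$, with $A[0]=\mathbf 1$ and, for $t\ge1$,
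$$A[t]=D[t]+\big(\lfloor d(t+1)\rfloor-\lfloor dt\rfloor\big)\mathbf 1.$$
As in the constructions of [4] and [1], the queues of $L$ stay equal and positive. They grow at rate $d$.

Given the history before the list is drawn, $D[t]|_L$ has mean $\sum_\rho w_\rho(\pi_t)g_L(\rho;\pi_t)$. By the ergodic theorem and the martingale strong law, the departure rate is $\nu$. So the arrival rate is $\nu+d\mathbf 1$.

c) Choose $x_L$ by Lemma 1(ii) for $\Psi^\sharp$, and put $\varphi_L(q)=\min_\rho x_L\cdot g_L(\rho;q)$. A map $w$ that selects a minimizing order shows that
$$\mathbb E\varphi_L(\pi_0)\ge x_L\cdot\lambda+\delta^\sharp(\lambda).$$

Define $Z_L[t]$ as before, with $g_L(\rho_t;\pi_t)$ in place of $g_L(\rho_t)$. These are again bounded martingale differences. Since $x_L\cdot g_L(\rho_t;\pi_t)\ge\varphi_L(\pi_t)$, inequality (7) holds with $\delta^\sharp(\lambda)$ in place of $\delta$ and with
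$$Z_L[t]+\varphi_L(\pi_t)-\mathbb E\varphi_L(\pi_0)$$
in place of $Z_L[t]$. The partial sums of this sequence are $o(t)$ almost surely, by the martingale strong law and the ergodic theorem. Lemma 2 now applies as in Theorem 1 b).

The last statement follows from Lemma 1(i). ∎

For example, on $G_{m,n}$ let the channel repeat its state with probability $\alpha\in[0,1)$, and otherwise draw a fresh state from $\pi^\circ$. Then
$$\tau^\sharp=\frac\alpha n+(1-\alpha)\Big(1-\frac{n-1}{mn}\Big).$$
The weights (8) give the lower bound, since a repeated state contributes at least $1/n$ and a fresh one at least $\kappa$ on average. For the upper bound, list first the group that had a single ON link in the previous slot. The service vector is then uniform with sum $\alpha+(1-\alpha)n\kappa$, and we compare it with $\frac1m\mathbf 1$. So the ratio moves linearly from the P-LPF to the F-LPF as the channel becomes predictable.

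The construction in b) also explains our restriction on ties. If the list could depend on $J[t]$, that construction would realize every $\nu\in\Phi(L)$, even under i.i.d. fading. No guarantee above the F-LPF could then hold for all rules and all admissible traffic.

## VI. Conclusion & Discussion

For ON/OFF channels, with traffic and tie-breaking that do not anticipate the channel, the worst-case efficiency of GMS depends on how well the next state can be predicted. It equals the P-LPF under i.i.d. fading and the F-LPF under perfect prediction. These two values can differ by a factor linear in the number of links.

Three questions remain open here. First, if arrivals are required to be i.i.d., we prove only that the ratio is at least the P-LPF. Independent arrivals with positive variance can help GMS even without fading [3]. Second, for channels with memory we have not determined the ratio of each individual tie-breaking rule. Third, we do not treat channels with several nonzero rates. There the scan order depends on the current rates, and (1) fails.

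## Appendix

*Proof of Lemma 2.* All times are integers in $[t_0,t_1]$, and all constants depend only on $K$, $B$ and $\eta$. Put $a_k=a+k\eta/(K+1)$. We prove the following statement by induction on $k=1,\dots,K$.

**$(P_k)$** There is a constant $C_k$ such that, if a set of at most $k$ links leads throughout $[s,s']$, then
$$V[s']-V[s]\le a_k(s'-s)+C_k\Delta.$$

By (5), $(P_1)$ holds with $C_1=1$.

*Step 1: Letting the leading set change.* Assume $(P_k)$, and define
$$h_k=\lceil(K+1)C_k\Delta/\eta\rceil,\qquad \Gamma_k=2KBh_k.$$
Since $\Delta\ge1$, the number $\Gamma_k$ is at most a constant times $\Delta$.

Suppose that at every time in $[s,s')$, some set of at most $k$ links leads with gap greater than $2Bh_k$. Cut $[s,s']$ into pieces of length $h_k$, the last possibly shorter. A gap changes by at most $2B$ per slot, so the set chosen at the start of a piece leads throughout that piece. There are at most $(s'-s)/h_k+1$ pieces. Applying $(P_k)$ to each gives
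$$V[s']-V[s]\le a_{k+1}(s'-s)+C_k\Delta.\tag{9}$$

*Step 2: From $(P_k)$ to $(P_{k+1})$.* Let a set $L$ of $k+1$ links lead throughout $[s,s']$. Call a time *tight* if the queues of $L$ differ by at most $\Gamma_k$.

At any other time, two consecutive queues in the sorted list of $L$ differ by more than $2Bh_k$. The links above this difference form a set of size at most $k$ that leads with gap greater than $2Bh_k$. So if no time is tight, (9) gives the required bound.

Otherwise, let $u$ and $v$ be the first and last tight times. Inequality (9) applies on $[s,u]$, and also on $[v+1,s']$ if $v<s'$. On $[u,v]$, tightness and (5) give
$$V[v]\le x_L\cdot Q[v]+\Gamma_k\le V[u]+a(v-u)+\Delta+\Gamma_k.$$
If $v<s'$, then also $V[v+1]-V[v]\le B\le a_{k+1}+B+1$. Adding these bounds,
$$V[s']-V[s]\le a_{k+1}(s'-s)+(2C_k+1)\Delta+\Gamma_k+B+1.$$
This proves $(P_{k+1})$ for a suitable $C_{k+1}\ge C_k$. Smaller sets are covered by $(P_k)$.

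*Step 3: Conclusion.* Suppose that $V[t]>\Gamma_K$. Sort the queues and append a zero. One of the $K$ consecutive differences exceeds $2Bh_K$, so some set leads with gap greater than $2Bh_K$.

If $V[t]>\Gamma_K$ throughout $[t_0,t_1)$, then (9) with $k=K$ gives
$$V[t_1]\le V[t_0]+(a+\eta)W+C_K\Delta.$$
Otherwise, let $v$ be the last time in $[t_0,t_1)$ with $V[v]\le\Gamma_K$. Applying (9) on $[v+1,t_1]$ gives
$$V[t_1]\le\Gamma_K+B+\max\{(a+\eta)W,0\}+C_K\Delta.$$
Since $V[t_0]\ge0$, both cases yield the claimed bound. ∎
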